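# When Can Observable Sources Serve as Auxiliaries? An Exact Criterion for Removing Them from the Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for causal representation learning usually assumes that the auxiliary variable stays outside the mixing function. Kim et al. (2025) proposed using observed sources, which do enter the mixing, and stated that volume preservation restores identifiability. We give a counterexample to that statement and then determine when their proposal works.

We consider mixing functions in which a finite network combines arbitrary nonparametric branches. Each branch sees the hidden sources and some of the observed ones. For generic branches, an observed source can be removed from the mixing, and used as an external auxiliary, if and only if some maximal branch does not see it. With one more observed than hidden dimension, the latent law needs only full support. With equal dimensions, one conditional independence suffices.

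For a source with $N$ values, a mixing of rank $r$ across those values, $n$ hidden sources and $m$ observed dimensions, we prove the sharp threshold $(N-r)(m-n)>n(r-1)$. We also give a stability bound and a linear-time rule for selecting the conditioning variables.

## 1 Introduction

Causal representation learning (CRL) asks which latent variables can be recovered from their nonlinear mixture. Independence alone is insufficient (Hyvärinen and Pajunen 1999). The standard remedy is an auxiliary variable $u$ that changes the distribution of the sources and leaves the mixing unchanged.

The variables that are easiest to measure seldom meet the second requirement. A joint angle changes the image of a robot, and a batch label changes a biological measurement. Kim et al. (2025) therefore asked whether an observed source that enters the mixing can act as an auxiliary.

The difficulty is that the data are unpaired. We see one population at $u$ and another at $u'$, with no indication of which observations share a hidden state. A difference between the populations may come from the sources or from the mixing. The auxiliary-variable argument can start only after these effects have been separated.

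We show that the separation is governed by how the observed sources interact inside the mixing.

- Volume preservation does not separate the effects (Proposition 1).
- For every interaction pattern, we determine exactly which observed sources can generically be removed from the mixing (Theorem 1). The mixing may depend nonparametrically on every one of them. When all are removable, the theory of external auxiliaries applies unchanged, and counterfactuals are identified.
- For an observed source with finitely many values, we find the exact number of values required (Theorem 2). In high dimension, one linear relation among the environment-specific mixing functions can replace the assumption that they are all equal.

Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 states the results, and Sec. 5 applies them. The proofs are in Appendix B.

## 2 Related Work

Nonlinear ICA with auxiliary variables (Hyvärinen, Sasaki, and Turner 2019; Khemakhem et al. 2020) has been extended to independent subspaces (Zheng and Zhang 2023) and to dependent sources (Zhang et al. 2024; Ng et al. 2026). These results use one mixing function for all values of $u$. Sturma et al. (2023) allow domain-specific mixing, but it is linear and the domains share a latent distribution. We let both a nonlinear mixing and the latent distribution change.

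Another line restricts the decoder. Buchholz, Besserve, and Schölkopf (2022) showed that volume preservation fails without auxiliaries, and our counterexample rests on the same kind of measure-preserving map. Lachapelle et al. (2023) identify the blocks of additive decoders. Brady et al. (2025) allow cross-block interactions of order at most two. Both impose rank conditions on higher derivatives, and neither needs an observed block. We use observed sources, but allow interactions of any order, including non-polynomial ones, with a single spare dimension.

Our problem is also one of counterfactual identification, which fails in general for multidimensional noise (Nasr-Esfahany and Kıcıman 2023). Positive results draw on further variables, such as control variables (Newey and Stouli 2018) or covariates that shift the distribution (Braun, Daoud, and Peña 2026). We need no further variable.

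Our use of random perturbations and dimension counts follows Sauer, Yorke, and Casdagli (1991) and Sontag (2002). The stability proof follows the covering method of Hunt and Kaloshin (1999). The additional difficulty here is that competing models contain unknown functions. We sample them on grids where those functions contribute fewer unknowns than there are grid points.

## 3 Preliminary

We write $[k]=\{1,\dots,k\}$, $u_S=(u_i)_{i\in S}$ and $g_u=g(u,\cdot)$. Smooth means $C^\infty$.

### 3.1 Data Generating Process

The observed sources are $u\in U$, the hidden sources are $z\in\mathbb R^n$ with $n\ge1$, and
$$x=g(u,z)\in\mathbb R^m. \tag{1}$$
Unless stated otherwise, $U\subseteq\mathbb R^k$ is a product of open intervals.

A *model* is a pair $(g,P)$ with two properties. The law $P$ of $(u,z)$ has full support, and $(u,z)\mapsto(u,g(u,z))$ is a homeomorphism onto a closed subset of $U\times\mathbb R^m$. A model is *smooth* if $g$ is smooth, every $g_u$ is an immersion, and $z$ has a smooth positive conditional density $p(z\mid u)$. If $g$ is invertible in all sources, as in Kim et al. (2025), then $m\ge n+k>n$.

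An *interaction pattern* is a nonempty family $\Delta$ of subsets of $[k]$, none containing another. Fix a countable collection $\mathcal F$ of locally Lipschitz maps from Euclidean spaces to $\mathbb R^m$, called *heads*. The class $\mathcal D(\Delta)$ consists of the mixing functions
$$g(u,z)=F\big(\alpha(u),\,(\beta_S(u_S,z))_{S\in\Delta}\big),\qquad F\in\mathcal F, \tag{2}$$
where $\alpha$ and the *branches* $\beta_S$ are arbitrary vector-valued functions.

For example, $\mathcal F$ may contain every finite network built from sums, products and standard activations, with its weights supplied by $\alpha(u)$. The pattern $\{\emptyset\}$ then describes shared features of $z$, followed by a network with separate weights for each $u$. The pattern $\{[k]\}$ imposes no restriction. Only maximal sets are listed, because a branch can absorb any branch that sees fewer sources.

### 3.2 Leveraging Conditional Independence

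Two models are *equivalent* if they give the same law of $(u,x)$. Their supports then agree, so
$$\hat g(u,\hat z)=g\big(u,h(u,\hat z)\big) \tag{3}$$
for a continuous $h$ such that each $h_u$ is a homeomorphism of $\mathbb R^n$. The map $(u,\hat z)\mapsto(u,h_u(\hat z))$ sends $\hat P$ to $P$. We call $h$ the *ambiguity* of the competitor $(\hat g,\hat P)$.

In the classical argument, conditional independence gives one linear equation in certain derivatives of $h$ for each value of $u$. These equations are then solved together. If $h$ depends on $u$, however, each equation has its own unknowns. The proof of Proposition 1 of Kim et al. (2025) overlooks this dependence, and its conclusion can fail.

**Proposition 1** (Volume preservation is insufficient). *There are two equivalent models with $k=1$, $n=2$ and $m=3$ such that:*

1. *both mixing functions are real-analytic, volume-preserving diffeomorphisms;*
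2. *the latent laws coincide, and $z_1\perp z_2\mid u$;*
3. *for each $z$, the vectors $(\partial_1,\partial_2,\partial_1^2,\partial_2^2)\log p(z\mid u)$ span $\mathbb R^4$ as $u$ varies;*
4. *at every $u$, each recovered source depends on both true hidden sources.*

Items 1–3 cover all the assumptions of their proposition.

### 3.3 Problem Formulation

**Definition 1** (Removable source). The source $u_i$ is *removable* within a class of competitors if no equivalent model in that class has an ambiguity that depends on $u_i$.

Our goal is to determine the removable sources for typical branches.

**Definition 2** (Generic map). A random map $\beta$ from an open box to $\mathbb R^s$ is *generic* if $\beta=\beta^0+\sum_{t\ge1}\xi_t b_t$, where:

1. $\beta^0$ is any fixed smooth map;
2. the $\xi_t\in\mathbb R^s$ are independent and have Lebesgue densities;
3. linear combinations of the smooth scalar functions $b_t$ can match any prescribed values of finitely many derivatives at finitely many distinct points;
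4. almost surely, the series converges locally uniformly with all derivatives.

Sines and cosines with rational frequencies qualify, given rapidly decreasing coefficients. The perturbation can therefore be real-analytic and arbitrarily small in Lipschitz norm.

**Motivating Example.** Take $g(u,z)=\beta_1(z)+u\beta_2(z)$ with $n=1$ and $m=2$. At each $u$, the data fill a curve in the plane. A fixed hidden state moves at constant velocity and lies on the right curve at every $u$. A competitor must supply other motions with this property. Each new hidden state that such a motion visits adds two equations and only one unknown. True motions escape this count because they reuse the same values of $\beta_1$ and $\beta_2$.

## 4 Method

We first characterize the removable sources (Sec. 4.1). We then choose which ones to condition on (Sec. 4.2) and treat approximate fits (Sec. 4.3).

### 4.1 Identifiability

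**Theorem 1** (Exact criterion for removal). *Let $K=\bigcap_{S\in\Delta}S$. Let $g$ have the form (2), with a fixed smooth head $F$, a fixed $\alpha$, and independent generic branches. Consider either of the following settings, where ranks are evaluated at all arguments used by $g$.*

1. *$m>n$, and each $\partial F/\partial\beta_S$ has rank at least $n+1$. The competitors are all models with $\hat g\in\mathcal D(\Delta)$.*
2. *$m=n\ge2$, and each $\partial F/\partial\beta_S$ has rank $n$. The true model is smooth, and $P$ is fixed before the branches are drawn. The competitors are the smooth models in $\mathcal D(\Delta)$, with smooth head and branches, in which some two hidden sources are independent given all remaining sources.*

*Almost surely, whenever $(g,P)$ is a model meeting these conditions, every equivalent competitor satisfies*
$$\hat g(u,\hat z)=g\big(u,h(u_K,\hat z)\big). \tag{4}$$
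*Conversely, in setting 1, every continuous family of homeomorphisms $h(u_K,\cdot)$ is the ambiguity of a competitor. In that setting,*
$$u_i\text{ is removable}\iff i\notin S\text{ for some }S\in\Delta .$$

A single null set covers all competitors. They may use larger networks than the true model, and their branches need not be generic. Setting 1 permits any dependence between $u$ and $z$ that is compatible with full support.

**Corollary 1** (Reduction to external auxiliaries). *Under (4), the map $T_{u\to u'}=g_{u'}\circ g_u^{-1}$ is the same in all equivalent competitors whenever $u_K=u'_K$. If $K=\emptyset$, fix $u^\circ\in U$. Then the corrected observation*
$$x^\circ=T_{u\to u^\circ}(x)=g(u^\circ,z)$$
*is identified, and its mixing function does not involve $u$.*

The map $T_{u\to u'}$ gives the counterfactual observation with the hidden sources held fixed. When $K=\emptyset$, any identifiability theorem for external auxiliaries can be applied to $(u,x^\circ)$ under its own remaining hypotheses. For instance, we obtain the conclusion sought by Kim et al. (2025), without volume preservation.

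**Corollary 2** (Subspace identifiability). *Let $C\subseteq[k]$. Suppose two equivalent smooth models satisfy the following assumptions:*

1. *Their ambiguity does not depend on $u$, as in Theorem 1 with $K=\emptyset$.*
2. *In each model, the density of the hidden sources given $u_C$ is smooth, positive and factorizes over $d$ blocks.*
3. *Let $w(z,u_C)$ list all $\partial_a\log p(z\mid u_C)$, and all $\partial_a\partial_b\log p(z\mid u_C)$ with $a\le b$ in a common block. For every $z$, the differences $w(z,u_C)-w(z,u_C')$ span the whole space.*

*Then the hidden sources agree up to a permutation of the blocks and an invertible transformation of each block.*

We next consider $U=[N]$, so that the observed source labels $N\ge2$ environments. A mixing has *rank at most $r$* if
$$g(j,z)=\beta(z)\varphi_j,\qquad \beta(z)\in\mathbb R^{m\times r},\quad\varphi_j\in\mathbb R^r. \tag{5}$$
This is the bilinear form of Tenenbaum and Freeman (2000). An invariant mixing has rank one, and every mixing has rank at most $N$.

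**Theorem 2** (Sharp number of values). *Let $m>n$ and $1\le r\le N$. Take as competitors all models of rank at most $r$, with both factors in (5) unknown.*

1. *Suppose that*
$$(N-r)(m-n)>n(r-1). \tag{6}$$
*Let any $r$ of the fixed vectors $\varphi_j$ be linearly independent, and let $\beta$ be generic. Almost surely, $u$ is removable whenever $(g,P)$ is a model.*
2. *Suppose that (6) fails. For almost every $(\varphi_j)$, there are a linear map $\beta^0$ and $\eta>0$ with the following property. If $\beta-\beta^0$ is $\eta$-Lipschitz and $P$ has full support, then $(g,P)$ is a model in which $u$ is not removable.*

Part 2 includes generic maps with small bounded coefficients, so (6) cannot be weakened. If $m>nr$, then $N=r+1$ values suffice.

### 4.2 Selecting Observables for Conditioning

Once the observed sources have been removed, we may condition on some and marginalize the others. Kim et al. (2025) enumerate subsets to find the finest conditionally independent partition. A standard ancestral-set argument, as in Tian, Paz, and Pearl (1998), gives the optimum directly.

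Let $\mathcal G$ be the known DAG on all sources, and let $H$ be its hidden nodes. For a set $C$ of observed nodes, call a partition of $H$ *$C$-separated* if $C$ d-separates any two of its blocks.

**Proposition 2** (Optimal selection). *Let $C^*$ be the set of observed ancestors of $H$. Join two hidden nodes if they are adjacent in $\mathcal G$ or share a child in $H\cup C^*$. The connected components form a $C^*$-separated partition. This partition refines every $C$-separated partition, for every observed set $C$, and is computable in linear time.*

**Example.** In the Flow graph of Kim et al. (2025), the rule conditions on Ball Size and marginalizes Water Flow. The variability in Corollary 2 remains a separate requirement.

### 4.3 Learning to Recover

Corollary 1 suggests two stages. First fit a decoder of the form (2) and compute $x^\circ$. Then apply a method designed for external auxiliaries. For the pattern $\{\emptyset\}$, the first stage tolerates an imperfect fit.

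In this subsection, $U=[0,1]^k$, the hidden sources lie in $Z=[0,1]^n$, and $m>n$. Call a mixing *$\Lambda$-regular* if it is $\Lambda$-Lipschitz and $|g_u(z)-g_u(z')|\ge|z-z'|/\Lambda$.

**Theorem 3** (Stability). *Fix $\Lambda\ge1$, a Lipschitz map $g_0$, and a head $F$ with $c$ scalar inputs. Put $M=(c+k+1)^2$ and $\gamma=1/(2mM^2)$. Let*
$$g(u,z)=g_0(u,z)+\psi_\xi(z),$$
*where $\psi_\xi$ is the polynomial map of degree less than $M$ with coefficient vector $\xi$. For Lebesgue-almost every $\xi$ that makes $g$ $\Lambda$-regular, there is a constant $A$ with the following property. Suppose that:*

1. *$\hat g=F(\hat\alpha(u),\hat\beta(\hat z))$ is $\Lambda$-regular, with $|\hat\alpha|,|\hat\beta|\le\Lambda$;*
2. *every $\hat g(u,\hat z)$ lies within $\varepsilon\in(0,1]$ of $g_u(Z)$.*

*Then for each $\hat z$ there is a single $z$ such that*
$$\sup_u|\hat g(u,\hat z)-g(u,z)|\le A\varepsilon^\gamma .$$

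Thus a decoder whose outputs stay near the data must nearly preserve the hidden state as $u$ changes. The true mixing need not be exactly representable by $F$.

## 5 Examples

Our results are theoretical, and we report no experiments. In the following examples the branches are assumed generic and the mixing is assumed to define a model.

**Robotic arm.** Let $\beta(z)$ list marker positions in the frames of their links, as functions of hidden load and wear. The measured positions are $x=Q(u)\beta(z)+a(u)$, where the rigid motions depend in an unknown way on the joint angles $u$. Since $Q(u)$ is invertible, Theorem 1 applies when $m>n$. All angles are removable, even if a controller chooses them in response to the load.

**Nonparametric effects.** Let $x$ be the coordinatewise product of positive branches $\beta_1(u_1,z)$ and $\beta_2(u_2,z)$, such as reflectance and shading. For $m>n$, both observed sources are removable, although neither acts parametrically. With three observed sources and the pattern $\{\{1,2\},\{2,3\}\}$, exactly $u_1$ and $u_3$ are removable.

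**Batches.** Classical nonlinear ICA uses $2n+1$ environments with identical mixing. Take $N=2n+1$ and $r=2n$ in Theorem 2. If $m>2n^2$, the batch label is removable under a single unknown relation $\sum_j a_jg_j=0$ with all $a_j\neq0$.

## 6 Conclusion

Observable sources can serve as auxiliaries, under a condition on their interactions. For generic mixing with a spare dimension, the sources that remain entangled with the hidden state are exactly those seen by every maximal branch. The others can be removed, after which the theory of external auxiliaries applies. For finitely many environments, (6) gives the exact trade-off among their number, the rank of the mixing and the two dimensions.

## References

Brady, J.; von Kügelgen, J.; Lachapelle, S.; Buchholz, S.; Kipf, T.; and Brendel, W. 2025. Interaction Asymmetry: A General Principle for Learning Composable Abstractions. *ICLR*.

Braun, M.; Daoud, A.; and Peña, J. M. 2026. Symmetries of Counterfactuals: Identification and Testability of Counterfactual Maps from Covariate Heterogeneity. arXiv:2611.22948.

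Buchholz, S.; Besserve, M.; and Schölkopf, B. 2022. Function Classes for Identifiable Nonlinear Independent Component Analysis. *NeurIPS*.

Hunt, B. R.; and Kaloshin, V. Y. 1999. Regularity of Embeddings of Infinite-Dimensional Fractal Sets into Finite-Dimensional Spaces. *Nonlinearity*, 12.

Hyvärinen, A.; and Pajunen, P. 1999. Nonlinear Independent Component Analysis: Existence and Uniqueness Results. *Neural Networks*, 12.

Hyvärinen, A.; Sasaki, H.; and Turner, R. 2019. Nonlinear ICA Using Auxiliary Variables and Generalized Contrastive Learning. *AISTATS*.

Khemakhem, I.; Kingma, D.; Monti, R.; and Hyvärinen, A. 2020. Variational Autoencoders and Nonlinear ICA: A Unifying Framework. *AISTATS*.

Kim, K.; Nam, H.; Hwang, I.; and Lee, S. 2025. Towards Causal Representation Learning with Observable Sources as Auxiliaries. arXiv:2509.19058.

Lachapelle, S.; Mahajan, D.; Mitliagkas, I.; and Lacoste-Julien, S. 2023. Additive Decoders for Latent Variables Identification and Cartesian-Product Extrapolation. *NeurIPS*.

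Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence Properties of Directed Markov Fields. *Networks*, 20.

Nasr-Esfahany, A.; and Kıcıman, E. 2023. Counterfactual (Non-)identifiability of Learned Structural Causal Models. arXiv:2301.09031.

Newey, W. K.; and Stouli, S. 2018. Heterogenous Coefficients, Discrete Instruments, and Identification of Treatment Effects. arXiv:1811.09837.

Ng, I.; Xie, S.; Dong, X.; Spirtes, P.; and Zhang, K. 2026. Causal Representation Learning from General Environments under Nonparametric Mixing. arXiv:2604.23800.

Sauer, T.; Yorke, J. A.; and Casdagli, M. 1991. Embedology. *Journal of Statistical Physics*, 65.

Sontag, E. D. 2002. For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification. *Journal of Nonlinear Science*, 12.

Sturma, N.; Squires, C.; Drton, M.; and Uhler, C. 2023. Unpaired Multi-Domain Causal Representation Learning. *NeurIPS*.

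Tenenbaum, J. B.; and Freeman, W. T. 2000. Separating Style and Content with Bilinear Models. *Neural Computation*, 12.

Tian, J.; Paz, A.; and Pearl, J. 1998. Finding Minimal D-separators. Technical Report R-254, UCLA.

Van Dooren, P.; and Dopico, F. M. 2018. Robustness and Perturbations of Minimal Bases. *Linear Algebra and its Applications*, 542.

Zhang, K.; Xie, S.; Ng, I.; and Zheng, Y. 2024. Causal Representation Learning from Multiple Distributions: A General Setting. *ICML*.

Zheng, Y.; and Zhang, K. 2023. Generalizing Nonlinear ICA Beyond Structural Sparsity. *NeurIPS*.

## Appendix A: Discussion

**Genericity.** The true mixing in Proposition 1 is $(u,0,0)+(0,z_1,z_2)$, and the competitor is affine in $\hat z$. Both belong to $\mathcal D(\{\emptyset\})$ for the network heads of Sec. 3.1. The true head also meets the rank condition. Genericity therefore cannot be dropped from Theorem 1.

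**The spare dimension.** If $m=n$ and $\hat P$ is unrestricted, the decoder $\hat g(u,\hat z)=\hat z$ always fits, with ambiguity $h_u=g_u^{-1}$. So $m>n$ is necessary in setting 1, and setting 2 needs some restriction on the competing law.

## Appendix B: Theoretical Analysis

### B.1 Proof of Proposition 1

Let $u$ be standard normal. Put $\mathbf 1=(1,1)^\top$ and $D_u=\operatorname{diag}(e^u,e^{-u})$, and let $z\mid u\sim\mathcal N(u\mathbf 1,D_u^2)$. With $Q$ the rotation by $\pi/4$, set
$$g(u,z)=(u,z),\qquad \hat g(u,\hat z)=\big(u,\ u\mathbf 1+D_uQD_u^{-1}(\hat z-u\mathbf 1)\big).$$
Both maps are analytic diffeomorphisms with Jacobian determinant one, and both preserve the latent law. The vector in item 3 is
$$\big(e^{-2u}(u-z_1),\ e^{2u}(u-z_2),\ -e^{-2u},\ -e^{2u}\big).$$
Its entries are linearly independent functions of $u$, so its values span $\mathbb R^4$. Finally, all entries of $D_uQ^{-1}D_u^{-1}$ are nonzero, which gives item 4. ∎

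### B.2 A counting lemma

Fix $J$ distinct partial derivatives, with order zero allowed. Let $\mathsf J\beta(p)\in\mathbb R^{sJ}$ list their values at $p$.

**Lemma 1.** *Let $\beta$ be generic with values in $\mathbb R^s$, and let $\Omega\subseteq\mathbb R^D$ be open. For $\nu\in[M]$, let $p_\nu(\omega)$ and $y_\nu(\omega)$ be nonrandom locally Lipschitz maps on $\Omega$, with the points $p_\nu(\omega)$ pairwise distinct. If $D<sJM$, then almost surely no $\omega\in\Omega$ satisfies*
$$\mathsf J\beta(p_\nu(\omega))=y_\nu(\omega)\quad\text{for all }\nu .$$

*Proof.* For a set $T$ of $JM$ indices, let $\Omega_T$ be the open set on which the square matrix $(\mathsf Jb_t(p_\nu(\omega)))_{\nu,\,t\in T}$ is invertible. By Definition 2, these countably many sets cover $\Omega$.

Fix $T$ and condition on $(\xi_t)_{t\notin T}$. On $\Omega_T$, the equations express $(\xi_t)_{t\in T}\in\mathbb R^{sJM}$ as a locally Lipschitz function of $\omega$. Its image is Lebesgue-null because $D<sJM$. The vector $(\xi_t)_{t\in T}$ has a density, so it almost surely avoids this image. ∎

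The exceptional events here and below assert that continuous equations in finitely many unknowns have a solution satisfying open conditions. They are countable unions of closed events in the branches. Hence they are measurable, and conditioning is justified by Fubini's theorem.

### B.3 Proof of Theorem 1

Fix $S\in\Delta$, an index $i\notin S$, and a competing head $\hat F$ with $c$ scalar inputs, together with their allocation to $\hat\alpha$ and the branches. There are countably many such choices. It suffices to show that, almost surely, no competitor with this head has an ambiguity depending on $u_i$.

Put $R=S\cup\{i\}$ and $\rho=|R|$. Since $S$ is maximal, no member of $\Delta$ contains $R$. Let $s$ be the output dimension of $\beta_S$. Set $J=1$ in setting 1 and $J=\binom{n+3}{3}$ in setting 2. Fix an integer $N>cJ$, and put $M=N^{\rho+1}$.

A *grid* is a product set $\Gamma\subset U$ with $N$ rational values in each coordinate of $R$ and one rational value in each other coordinate. There are countably many grids. Call a family $(z_{u,l})_{u\in\Gamma,\,l\in[N]}$ *separated* if the $M$ points $(u_S,z_{u,l})$ are distinct.

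**Step 1: dependence on $u_i$ produces a separated family.** Suppose $h(\cdot,\hat z_0)$ is nonconstant along a line in direction $i$. By continuity, it takes $N$ distinct values there. We can therefore find open intervals $I_1,\dots,I_N$ for $u_i$, an open box $W$ for the other observed sources, and a neighborhood $V$ of $\hat z_0$, such that the sets $h(I_j\times W\times V)$ are pairwise disjoint.

Choose a grid with one $u_i$-value in each $I_j$ and its other coordinates in $W$. Choose distinct $\hat z_1,\dots,\hat z_N\in V$, and put $z_{u,l}=h(u,\hat z_l)$.

Suppose $(u_S,z_{u,l})=(u'_S,z_{u',l'})$. Disjointness gives $u_i=u_i'$, and hence $u=u'$. Injectivity of $h_u$ then gives $l=l'$. So the family is separated.

**Step 2: the competitor has few parameters on a grid.** On $\Gamma\times\{\hat z_1,\dots,\hat z_N\}$, the function $\hat\alpha$ is evaluated at $N^\rho$ arguments. Each branch $\hat\beta_{S'}$ is evaluated at $N^{|S'\cap R|+1}\le N^\rho$ arguments.

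Collect all these values in a vector $\theta$. In setting 2, also include the derivatives of the branches in $\hat z$ up to order three. Then
$$\dim\theta\le cJN^\rho<M. \tag{7}$$
The values $\hat g(u,\hat z_l)$ are fixed locally Lipschitz functions of $\theta$. In setting 2, so are the 3-jets of $\hat g_u$ at $\hat z_l$, meaning the lists of derivatives up to order three.

**Step 3: setting 1.** Fix a grid and condition on all true branches except $\beta_S$. For $u\in\Gamma$, write
$$g(u,z)=f_u\big(z,\beta_S(u_S,z)\big),$$
where $f_u(z,y)$ is now smooth and nonrandom.

By the inverse function theorem, countably many charts of the form
$$(z,y)\mapsto\big(z,\ f_u^I(z,y),\ y'\big) \tag{8}$$
cover the set where $\partial f_u/\partial y$ has rank at least $n+1$. Here $f_u^I$ consists of $n+1$ output coordinates, and $y'$ consists of $s-n-1$ coordinates of $y$. Fix a chart for each $(u,l)$. Again there are countably many choices.

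In these charts, the equation $g(u,z_{u,l})=\hat g(u,\hat z_l)$ expresses $\beta_S(u_S,z_{u,l})$ as a locally Lipschitz function of
$$\omega=\big(\theta,(z_{u,l}),(y'_{u,l})\big).$$
Let $\Omega$ be the open set on which the family is separated and the inverse charts are defined. By (7),
$$D=\dim\theta+M\big(n+(s-n-1)\big)<sM .$$
Lemma 1 shows that almost surely there is no solution. Together with Step 1, this rules out dependence on $u_i$.

**Step 4: setting 2.** The ambiguity is now smooth. Equivalence gives
$$\hat p(\hat z\mid u)=p(h_u(\hat z)\mid u)\,|\det Dh_u(\hat z)|,$$
and this holds everywhere by continuity and full support. Fix the pair $a\ne b$ of conditionally independent coordinates, for which there are finitely many choices. Then
$$\partial_a\partial_b\big[\log p(h_u\mid u)+\log|\det Dh_u|\big]=0. \tag{9}$$

For fixed $u$, the left side is a nonrandom smooth function of the 3-jet of $h_u$. This jet has $nJ$ coordinates. The part of (9) containing third derivatives is
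$$\sum_{v,w}\big((Dh_u)^{-1}\big)_{wv}\,\partial_a\partial_b\partial_w (h_u)_v .$$
The derivatives in this sum are distinct jet coordinates, and their coefficients do not all vanish. Hence (9) defines a smooth hypersurface among the jets with invertible first derivative. Countably many charts with $nJ-1$ parameters cover it.

Fix a grid and condition on the other branches as before. For each $(u,l)$, choose a chart of this hypersurface. Also choose a chart (8), now with all $n$ outputs and $s-n$ coordinates $y'$.

The jet of $h_u$ at $\hat z_l$ includes the point $z_{u,l}$. Together with $\theta$, it determines the 3-jet of $g_u=\hat g_u\circ h_u^{-1}$ at that point. By (8), that jet and the 3-jet of $y'$ determine the 3-jet of $\beta_S(u_S,\cdot)$ at $z_{u,l}$. All these dependences are smooth. The number of parameters is
$$D=\dim\theta+M\big(nJ-1+(s-n)J\big)<sJM .$$
Lemma 1 again excludes separated families.

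**Step 5: conclusion and converse.** Every $i\notin K$ lies outside some $S\in\Delta$. So $h$ is constant along each such coordinate, and (4) follows because $U$ is a box.

Conversely, let $h(u_K,\cdot)$ be a continuous family of homeomorphisms. Since $K\subseteq S$ for every $S\in\Delta$, the functions
$$\hat\beta_S(u_S,\hat z)=\beta_S\big(u_S,h(u_K,\hat z)\big)$$
are admissible branches. By invariance of domain, $(u,\hat z)\mapsto(u,h(u_K,\hat z))$ is a homeomorphism. Pull $P$ back through it and keep $F$ and $\alpha$. This gives an equivalent model with ambiguity $h$. ∎

### B.4 Proofs of the corollaries

*Corollary 1.* By (3),
$$\hat g_{u'}\circ\hat g_u^{-1}=g_{u'}\circ h_{u'}\circ h_u^{-1}\circ g_u^{-1}.$$
If $u_K=u'_K$, then $h_{u'}=h_u$, and both claims follow. ∎

*Corollary 2.* We use the familiar cross-derivative argument (Hyvärinen, Sasaki, and Turner 2019; Zheng and Zhang 2023). Since $h$ is independent of $u$, marginalization gives
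$$\hat p(\hat z\mid u_C)=p(h(\hat z)\mid u_C)\,|\det Dh(\hat z)|.$$
Let $f$ be a linear combination of differences $\log p(\cdot\mid u_C)-\log p(\cdot\mid u_C')$. The Jacobian terms cancel, so the Hessian of $f\circ h$ is block diagonal for the competitor's blocks.

Fix $\hat z$, put $G=Dh(\hat z)$, and take $v$ supported in a true block $b$. By assumption 3, we can choose $f$ with gradient zero and Hessian $vv^\top$ at $h(\hat z)$. Then $(G^\top v)(G^\top v)^\top$ is block diagonal, so $G^\top v$ is supported in one competing block.

A real vector space contained in a finite union of subspaces lies in one of them. Thus $G^\top$ maps all of block $b$ into a single block $\pi(b)$. Invertibility of $G$ makes $\pi$ onto, and hence a permutation. It is constant in $\hat z$ by continuity and connectedness. So $h_b$ depends only on $\hat z_{\pi(b)}$, and it is invertible because $h$ is. ∎

### B.5 Proof of Theorem 2, part 1

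Fix a partition of $[N]$ into $q\ge2$ classes. From class $b$, keep $p_b=\min(r,\text{size of }b)$ indices. Put $p=\sum_bp_b$ and
$$E=qn+mr-mp .$$
We claim that $E<n$.

- If no class has more than $r$ elements, then $p=N$ and $q\le N$. By (6), $E\le rn-(N-r)(m-n)<n$.
- Otherwise $p\ge r+q-1$, so $E\le n-(q-1)(m-n)<n$.

Let $L=Nr+1$, and fix distinct rational points $z_{1,1},\dots,z_{1,L}\in\mathbb R^n$. Consider the equations
$$\beta(z_{b,l})\varphi_j=W_l\hat\varphi_j\qquad(j\text{ kept from class }b,\ l\in[L]). \tag{10}$$
The unknowns are the points $z_{b,l}$ for $b\ge2$, the matrices $W_l\in\mathbb R^{m\times r}$, and the vectors $\hat\varphi_j$. We require all $qL$ points to be distinct.

Complete the kept vectors $\varphi_j$ of class $b$ to a basis of $\mathbb R^r$. Equation (10) then determines $\beta(z_{b,l})$ up to $m(r-p_b)$ further parameters. The total number of parameters is
$$D=L\big[(q-1)n+mr+m(qr-p)\big]+Nr=mr\,qL+L(E-n)+Nr<mr\,qL .$$
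By Lemma 1, almost surely (10) has no solution, for any partition and any choice of the rational points.

Now suppose a competitor's maps $h_1,\dots,h_N$ are not all equal. Choose $\hat z_0$ maximizing the number $q\ge2$ of distinct values among the $h_j(\hat z_0)$, and partition $[N]$ by these values. On a small neighborhood $V$ of $\hat z_0$, maps from different classes have disjoint images. By maximality of $q$, maps from the same class agree on $V$.

The image of $V$ under the first class is open. We can therefore choose distinct $\hat z_1,\dots,\hat z_L\in V$ whose images under that class are rational. Put $W_l=\hat\beta(\hat z_l)$, and put $z_{b,l}=h_j(\hat z_l)$ for $j$ in class $b$. These points are distinct and solve (10), a contradiction. ∎

### B.6 Proof of Theorem 2, part 2

We need a linear lemma. The polynomial fact behind it belongs to the theory of generic minimal bases (Van Dooren and Dopico 2018). We include a direct proof.

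**Lemma 2.** *Suppose $N>r$ and (6) fails. For $B_1,\dots,B_r\in\mathbb R^{m\times n}$, put $A_j=\sum_a\varphi_{ja}B_a$. For almost every $(\varphi,B)$, the map*
$$\mathcal L(\zeta_1,\dots,\zeta_N,W)=(A_j\zeta_j-W\varphi_j)_{j\in[N]}$$
*from $(\mathbb R^n)^N\times\mathbb R^{m\times r}$ to $(\mathbb R^m)^N$ is onto.*

*Proof.* The minors of $\mathcal L$ are polynomials in $(\varphi,B)$, so one example suffices. Take $\varphi_j=(1,t_j,\dots,t_j^{r-1})$ with distinct $t_j$. Put $B(t)=\sum_aB_at^{a-1}$ and $\kappa=N-r$.

A vector $(\lambda_j)$ orthogonal to the image satisfies
$$\lambda_j^\top B(t_j)=0\quad\text{for all }j,\qquad \sum_j\lambda_jt_j^a=0\quad\text{for }0\le a<r .$$
By Lagrange interpolation, the second condition means that
$$\lambda_j=\lambda(t_j)\Big/\prod_{i\ne j}(t_j-t_i)$$
for a vector polynomial $\lambda$ of degree less than $\kappa$. Then $\lambda(t)^\top B(t)$ has degree at most $N-2$ and vanishes at $N$ points, so it is zero.

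It remains to choose the rows $B^1(t),\dots,B^m(t)$, of degree less than $r$, so that the vectors $t^aB^l(t)$ with $0\le a<\kappa$ are linearly independent.

Call $t^a e_i$, for $i\in[n]$ and $0\le a\le N-2$, a *cell of level $i$*. Order the cells by level and then by exponent. Failure of (6) says exactly that $\kappa m\le n(N-1)$. We may therefore assign to row $l$ the $l$-th run of $\kappa$ consecutive cells. A run meets at most two levels.

- If the run lies in level $i$ and starts at $t^{a_0}e_i$, set $B^l=t^{a_0}e_i$. Here $a_0\le r-1$.
- If it crosses from level $i$ to level $i+1$, set $B^l=t^{r-1}e_i+e_{i+1}$.

In the second case, suppose the run has $v$ cells in level $i+1$. Match $t^aB^l$ to $t^ae_{i+1}$ when $a<v$, and to $t^{r-1+a}e_i$ otherwise. In the first case, match each vector to its only cell. Every vector is now matched to a cell that it contains and that lies in its own run. No cell is used twice.

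View the two-cell vectors as edges between cells. Each cell has at most one edge to the next level and at most one to the previous level, so the components are paths, possibly with a single cell. A path with $w$ cells has $w-1$ edges. By the matching, it supports at most $w$ vectors, and hence at most one single-cell vector. The edge vectors of a path, together with at most one of its cells, are linearly independent. ∎

We now prove part 2. For almost every $\varphi$, choose $B$ so that all $A_j$ are injective and, if $N>r$, the map $\mathcal L$ is onto. Put
$$\beta^0(z)=[B_1z,\dots,B_rz],\qquad\beta^1=\beta-\beta^0 .$$
For small $\eta$, each $g_j$ is bi-Lipschitz onto its image, so $(g,P)$ is a model.

If $N=r$, every mixing has rank at most $r$. Any homeomorphisms $h_j$ then give a competitor, and we are done.

Let $N>r$. The kernel of $\mathcal L$ contains $(\zeta,\dots,\zeta,\beta^0(\zeta))$ for every $\zeta$. Hence $\mathcal L$ has a linear right inverse $y\mapsto(\zeta_1(y),\dots,\zeta_N(y),W(y))$ with $\zeta_1=0$. For $\hat\varphi$ close to $\varphi$, consider
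$$\beta\big(\hat z+\zeta_j(y)\big)\varphi_j=\big(\beta(\hat z)+W(y)\big)\hat\varphi_j,\qquad j\in[N]. \tag{11}$$
This is equivalent to
$$y_j=\big(\beta(\hat z)+W(y)\big)(\hat\varphi_j-\varphi_j)-\big(\beta^1(\hat z+\zeta_j(y))-\beta^1(\hat z)\big)\varphi_j .$$
The right side is Lipschitz in $(\hat z,y)$ with constant $O(\eta+|\hat\varphi-\varphi|)$. The contraction theorem gives a solution $y(\hat z)$ whose Lipschitz constant has the same order.

Thus $h_j(\hat z)=\hat z+\zeta_j(y(\hat z))$ is a homeomorphism of $\mathbb R^n$, and $h_1$ is the identity. By (11), the mixing $\hat g_j=g_j\circ h_j$ has rank at most $r$. Pulling back $P$ gives an equivalent competitor.

Finally, fix a point $z$ and an output coordinate $l$ such that $v=(g_j(z)_l)_{j\in[N]}$ is nonzero. Since $N>r$, we can choose $\hat\varphi$ arbitrarily close to $\varphi$ so that $v$ is outside the column space of the matrix with rows $\hat\varphi_j^\top$. If all the $h_j$ were equal, they would all be the identity, and (11) would put $v$ in that column space. Hence $u$ is not removable. ∎

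### B.7 Proof of Proposition 2

We use the criterion of Lauritzen et al. (1990). For disjoint node sets $X,Y,C$, the set $C$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing $X\cup Y\cup C$.

The smallest ancestral set containing $H$ is $H\cup C^*$. Deleting $C^*$ from its moral graph leaves the graph in the proposition. Each component is therefore d-separated from the rest of $H$ by $C^*$.

Now let $X$ be a block of a $C$-separated partition. No path from $X$ to another block is active given $C$, so $C$ d-separates $X$ from $H\setminus X$. The relevant moral graph contains that of $H\cup C^*$. Hence no edge of the graph in the proposition leaves $X$, and $X$ is a union of components.

To compute the partition, find $C^*$ by a reverse graph search. For each node of $H\cup C^*$, connect the hidden nodes among that node and its parents by a star. Then take connected components. Each step takes linear time. ∎

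### B.8 Proof of Theorem 3

Put $N=c+k+1$, so that $M=N^2$, and let $\delta=\varepsilon^\gamma\ge\varepsilon$. It suffices to treat $\xi$ in a fixed bounded ball. The constants below do not depend on $\varepsilon$ or on the competitor.

**Step 1: approximate solutions are rare.** A *configuration* consists of points $u_j\in U$, vectors $\alpha_j,\beta_l$ of norm at most $\Lambda$, and points $z_{jl}\in Z$ at mutual distance at least $\delta$, for $j,l\in[N]$. It *fits* $\xi$ if
$$|g(u_j,z_{jl})-F(\alpha_j,\beta_l)|\le\varepsilon\quad\text{for all }j,l .$$
Configurations form a bounded subset of $\mathbb R^D$, where $D=(c+k)N+nM\le mM-1$. They have an $\varepsilon$-net consisting of $O(\varepsilon^{-D})$ configurations. If some configuration fits $\xi$, then a member of the net fits with error $O(\varepsilon)$.

Fix a member of the net, and list its hidden points as $z_1,\dots,z_M$. The interpolation polynomials
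$$\prod_{\mu\ne\nu}\frac{\langle z-z_\mu,\ z_\nu-z_\mu\rangle}{|z_\nu-z_\mu|^2}$$
have degree less than $M$ and coefficients $O(\delta^{1-M})$. So the evaluation map $\xi\mapsto(\psi_\xi(z_\nu))_\nu\in\mathbb R^{mM}$ has a right inverse of norm $O(\delta^{1-M})$. The coefficients fitted by this member therefore have measure $O\big((\varepsilon\delta^{1-M})^{mM}\big)$.

Summing over the net gives total measure $O(\varepsilon\delta^{-mM^2})=O(\varepsilon^{1/2})$. By the Borel–Cantelli lemma, for almost every $\xi$, no configuration fits at any sufficiently small $\varepsilon=2^{-i}$. Fix such a $\xi$. By rounding $\varepsilon$ up and enlarging $A$, we need only treat these values of $\varepsilon$.

**Step 2: a large drift would give a fit.** Choose $h(u,\hat z)\in Z$ with $|g(u,h(u,\hat z))-\hat g(u,\hat z)|\le\varepsilon$. Regularity gives a constant $A_1\ge1$ such that
$$|h(u,\hat z)-h(u',\hat z')|\le A_1\big(|u-u'|+|\hat z-\hat z'|+\varepsilon\big),$$
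$$|h(u,\hat z)-h(u,\hat z')|\ge|\hat z-\hat z'|/A_1-A_1\varepsilon .$$

Fix $\hat z$. For small $\varepsilon$, we can choose $\hat z_1,\dots,\hat z_N$ on a segment in $Z$ starting at $\hat z$, with spacing $A_1(A_1+1)\delta$. For each $u$, the points $h(u,\hat z_l)$ are then at mutual distance at least $\delta$. They also lie within $A_2\delta$ of $h(u,\hat z)$, for a constant $A_2$.

Suppose $h(U,\hat z)$ has diameter greater than $A_3\delta$, with $A_3$ sufficiently large. Join two points of $U$ that witness this by a segment, and traverse it in steps of length at most $\varepsilon$. Each step changes $h(\cdot,\hat z)$ by at most $2A_1\delta$. We can therefore select $u_1,\dots,u_N$ whose images are at mutual distance at least $(2A_2+1)\delta$.

The points $z_{jl}=h(u_j,\hat z_l)$, with $\alpha_j=\hat\alpha(u_j)$ and $\beta_l=\hat\beta(\hat z_l)$, then form a fitting configuration. This contradicts Step 1.

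Hence the diameter is at most $A_3\delta$. For any $u^\circ\in U$, the point $z=h(u^\circ,\hat z)$ satisfies
$$\sup_u|\hat g(u,\hat z)-g(u,z)|\le\varepsilon+\Lambda A_3\delta\le(1+\Lambda A_3)\,\varepsilon^\gamma .$$
∎

## Appendix C: Limitations and Future Works

**Exceptional mixings.** The theorems hold almost surely and do not certify a given mixing function. Highly structured branches, such as linear ones, can be exceptional. Classifying the exceptions remains open.

**Support and structure.** We assume noiseless observations and a known interaction pattern. We also assume full support, so the results do not cover hidden sources that are deterministic functions of the observed ones.

**Estimation.** Theorem 3 treats only the pattern $\{\emptyset\}$, and its exponent is small. We prove no finite-sample rate and no guarantee for an optimization algorithm.
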